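# Distributed Compression One Sender at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Avis–Hayden–Savov inner bound on the rate region for distributed compression of a finite-dimensional i.i.d. quantum source, for any number of senders. The proof applies one inequality for $\operatorname{Tr}\rho^{1+s}$ once per sender. It needs neither the time-sharing and polyhedral analysis of the original proof nor the mean-zero decomposition of later multiparty decoupling theorems. We also show that the accompanying squashed entanglement outer bound is false as stated for three or more senders, and we prove it with the extensions restricted to those obtainable from the reference system. This restriction affects neither the bound on the total rate nor the optimality of the inner bound for sources with zero squashed entanglement.

## I. Introduction

Correlated sources can be compressed below their individual entropies even when the encoders cannot talk to each other. Slepian and Wolf [1] found the optimal rates for classical sources. The quantum problem was taken up in [2], and the fully quantum Slepian–Wolf (FQSW) protocol [3] gave an inner bound for two senders. Avis, Hayden and Savov [4] extended this bound to $m$ senders, with one inequality for each subset of them. Their inner bound is the main subject of this paper.

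Two routes to it are available. The proof in [4] takes the FQSW theorem as given and chains it in each of the $m!$ orders. It then time-shares between the resulting codes and identifies their rates with the vertices of a supermodular polyhedron, a fact that goes back to Edmonds [5].

The second route decouples all the senders from the reference at once. A plain second-moment calculation would call for a nearby state that is typical on many overlapping marginals, and Collins [6] has shown that such a state need not exist. Colomer and Winter [7] and Cheng, Gao and Berta [8] avoid this requirement; see also Sen [9]. They expand the decoupling error into $2^m-1$ signed, mean-zero terms. Each term is controlled by a multiparty second-moment estimate followed by smoothing or complex interpolation. These are the closest predecessors of our proof.

We use instead a one-sender inequality that can be substituted into itself. Suppose a sender scrambles her share of a positive operator $\rho$, gives away a system of dimension $c$ and keeps one of dimension $w$. If $B$ denotes all the other systems and $0<s<1$, the operator $\sigma$ that remains satisfies

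$$\mathbb E\operatorname{Tr}\sigma^{1+s}\le c^{-s}\operatorname{Tr}\rho^{1+s}+w^{-s}\operatorname{Tr}(\rho^B)^{1+s}.$$

The same functional appears on both sides, so $m$ applications give one term for each subset of the senders. With suitable weights, the empty set contributes at most $1$, which is the value for perfect decoupling. Every other term vanishes asymptotically when the corresponding rate inequality is strict. The passage from one sender to many is just this induction.

The one-sender estimate follows known lines, and we claim no priority for it. It is an operator version of Hayashi's argument for privacy amplification [10]. Dupuis [11] used Rényi quantities in place of smoothing for decoupling. Operator concavity followed by a trace inequality is the method of [12, 13] for relative entropy, and related sharp Rényi bounds based on $\operatorname{Tr}\rho^{\alpha}$ appear in [14]. Our contribution is the iteration and the proof of the inner bound that results. We prove the one-sender estimate in full, so no decoupling or state transfer theorem is assumed.

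Section II defines the problem and states the results. Section III contains the whole proof of the inner bound. Section IV gives a counterexample to the outer bound of [4], and Section V proves the corrected bound.

**Notation:** All systems are finite-dimensional, and $d_A$ is the dimension of $A$. Superscripts indicate marginals, and $\varphi=|\varphi\rangle\langle\varphi|$. For $\mathcal K\subseteq\{1,\dots,m\}$, the complement is $\bar{\mathcal K}$. A subscript $\mathcal K$ denotes a product or tensor product over $k\in\mathcal K$, and we drop it when $\mathcal K$ contains every sender. We write $H$ for the von Neumann entropy, $H(A|B)=H(AB)-H(B)$ and $I(A;B)=H(A)-H(A|B)$. The fidelity of two positive operators is $F(\rho,\tau)=\|\sqrt\rho\sqrt\tau\|_1^2$. Logarithms are base two.

## II. Multiparty Distributed Compression

The source is a pure state $|\varphi\rangle^{A_1\cdots A_mR}$, of which there are $n$ copies, $|\psi\rangle=|\varphi\rangle^{\otimes n}$. Sender $i$ holds $A_i^n$, and nobody acts on the reference $R^n$. Restricting $R$ to the support of $\varphi^R$, we assume that $\varphi^R$ is invertible.

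A code with rates $\vec Q=(Q_1,\dots,Q_m)$ consists of encoding channels $\mathcal E_i:A_i^n\to C_i$ with $d_{C_i}\le 2^{nQ_i}$, and a decoding channel $\mathcal D:C_1\cdots C_m\to\widehat A^n\cong A^n$ applied by the receiver, Charlie. There is no other communication and no prior entanglement.

**Definition (The rate region).** The tuple $\vec Q$ is *achievable* if there are codes with rates $\vec Q$ for which

$$\langle\psi|\,\big(\mathcal D\circ(\mathcal E_1\otimes\cdots\otimes\mathcal E_m)\big)(\psi)\,|\psi\rangle\longrightarrow1\qquad(n\to\infty).$$

The *rate region* is the closure of the set of achievable tuples.

### A. The protocol

The encoders have the same form as in [3, 4].

1. Sender $i$ Schumacher-compresses $A_i^n$ into a register of qubits $S_i=C_iW_i$.
2. She applies a Clifford unitary $U_i$, sends $C_i$ and keeps $W_i$.
3. Charlie applies a single isometry to everything he receives and outputs a part of the result.

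### B. Statement of results

For each set of senders put

$$b_{\mathcal K}=\frac12\Big[\sum_{k\in\mathcal K}H(A_k)_\varphi+H(R)_\varphi-H(RA_{\mathcal K})_\varphi\Big].$$

**Theorem II.1** ([4, Theorem II.1]). *Let $|\varphi\rangle^{A_1\cdots A_mR}$ be any pure state, and suppose that*

$$\sum_{k\in\mathcal K}Q_k\ge b_{\mathcal K}\qquad\text{for all }\mathcal K\subseteq\{1,\dots,m\}.\tag{1}$$

*Then $(Q_1+\delta,\dots,Q_m+\delta)$ is achievable for every $\delta>0$. Hence $\vec Q$ lies in the rate region.*

This is the full result of [4]. The statement there calls $\vec Q$ achievable, and the accompanying text and proof make clear that membership in the closed rate region is meant.

The outer bound involves a quantity $E^R_{\rm sq}(A_{\mathcal K})$, defined in Section IV. It is the multiparty squashed entanglement of the senders in $\mathcal K$, with the extension required to come from a channel acting on $R$.

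**Theorem II.2.** *Every $\vec Q$ in the rate region satisfies*

$$\sum_{k\in\mathcal K}Q_k\ge b_{\mathcal K}-E^R_{\rm sq}(A_{\mathcal K})\qquad\text{for all }\mathcal K\subseteq\{1,\dots,m\}.\tag{2}$$

Theorem II.2 of [4] asserts (2) with the unrestricted squashed entanglement. The two inequalities agree when $\mathcal K$ is a singleton or the full set, so the theorems coincide for $m\le2$. For every $m\ge3$ the unrestricted version is false.

## III. Proof of the Achievable Rates

**Preliminaries.** Throughout this section $0<s<1$ and $\alpha=1+s$. Besides typical subspaces [15] and Uhlmann's theorem [16], we use the following standard facts.

*Matrices* [17]. The function $x^s$ is operator monotone and operator concave. Let $Y\ge0$. If $0\le X\le Y$, or if $X=LYL^\dagger$ for a contraction $L$, then the ordered eigenvalues of $X$ are at most those of $Y$. Hence $\operatorname{Tr}f(X)\le\operatorname{Tr}f(Y)$ for increasing $f$ with $f(0)=0$.

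*Pauli strings* (see, e.g., [18]). The $d_S^2$ Pauli strings on a qubit register $S$ satisfy $\sum_PPMP=d_S\,\mathbb 1^S\otimes\operatorname{Tr}_SM$ for every operator $M$ on $SB$. Up to signs, the Clifford group acts transitively by conjugation on the non-identity strings.

*Rényi divergence* [19, 20]. For $\rho\ge0$ and $\tau>0$ let

$$q(\rho\|\tau)=\operatorname{Tr}\big(\tau^{-s/(2\alpha)}\rho\,\tau^{-s/(2\alpha)}\big)^\alpha .$$

For a state $\rho$, the sandwiched Rényi divergence $D_\alpha=\frac1s\log q$ tends to the relative entropy as $\alpha\to1$. It is also nondecreasing in its order, and $D_{1/2}=-\log F$. Thus

$$\lim_{s\downarrow0}\tfrac1s\log q(\rho\|\tau)=\operatorname{Tr}\rho(\log\rho-\log\tau),\tag{3}$$

$$F(\rho,\tau)\ge q(\rho\|\tau)^{-1/s}.\tag{4}$$

We begin with a substitute for the scalar inequality $(x+y)^s\le x^s+y^s$. It can also be deduced from Hölder's inequality and a norm inequality of Ando [21].

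**Lemma III.1 (Trace inequality).** *For $X,Y\ge0$,*

$$\operatorname{Tr}X(X+Y)^s\le\operatorname{Tr}X^{1+s}+\operatorname{Tr}XY^s .$$

*Proof.* For $t>0$ let $Z_t=X^{1/2}(Y+t)^{-1}X^{1/2}$. The identity $(X+Y+t)(Y+t)^{-1}X^{1/2}=X^{1/2}(1+Z_t)$ gives $X^{1/2}(X+Y+t)^{-1}X^{1/2}=Z_t(1+Z_t)^{-1}$. Since $x^s=\frac{\sin\pi s}{\pi}\int_0^\infty\big(\frac1t-\frac1{x+t}\big)t^s\,dt$, it follows that

$$\operatorname{Tr}X\big[(X+Y)^s-Y^s\big]=\frac{\sin\pi s}{\pi}\int_0^\infty\operatorname{Tr}\frac{Z_t^2}{1+Z_t}\;t^s\,dt .$$

The function $z^2/(1+z)$ is increasing, and $Z_t\le X/t$ with equality when $Y=0$. So the left side is largest at $Y=0$, where it equals $\operatorname{Tr}X^{1+s}$. ∎

**Lemma III.2 (One sender).** *Let $S=CW$, where $C$ and $W$ are qubit registers of dimensions $c$ and $w$. Let $\rho\ge0$ act on $SB$, where the spectator system $B$ is arbitrary. If $U$ is a uniformly random Clifford unitary on $S$ and $\sigma=\operatorname{Tr}_CU\rho U^\dagger$, then*

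$$\mathbb E\operatorname{Tr}\sigma^\alpha\le c^{-s}\operatorname{Tr}\rho^\alpha+w^{-s}\operatorname{Tr}(\rho^B)^\alpha .$$

*Proof.* We have $\operatorname{Tr}\sigma^\alpha=\operatorname{Tr}\rho M^s$, where

$$M=U^\dagger(\mathbb 1^C\otimes\sigma)U=\frac1c\sum_{P\text{ on }C}(U^\dagger PU)\,\rho\,(U^\dagger PU).$$

The identity string contributes $\rho/c$. For each of the other $c^2-1$ strings, $U^\dagger PU$ is uniform, up to sign, over the $c^2w^2-1$ non-identity strings on $S$. As $c^2-1\le(c^2w^2-1)/w^2$,

$$\mathbb EM\le\frac\rho c+\frac1{cw^2}\sum_{P\text{ on }S}P\rho P=\frac\rho c+\frac{\mathbb 1^S\otimes\rho^B}{w}.$$

Call the last two terms $X$ and $Y$. Operator concavity and monotonicity give $\mathbb E\operatorname{Tr}\rho M^s\le\operatorname{Tr}\rho(X+Y)^s$. Since $\rho=cX$, Lemma III.1 bounds this by $\operatorname{Tr}\rho X^s+\operatorname{Tr}\rho Y^s$, which is the claim. ∎

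**Corollary III.3 (Many senders).** *Let $S_i=C_iW_i$ be qubit registers with factors of dimensions $c_i$ and $w_i$, and let $\rho\ge0$ act on $S_1\cdots S_mB$. Let $U=U_1\otimes\cdots\otimes U_m$ be a product of independent uniformly random Clifford unitaries, and let $\sigma=\operatorname{Tr}_{C_1\cdots C_m}U\rho U^\dagger$. Then*

$$\mathbb E\operatorname{Tr}\sigma^\alpha\le\sum_{\mathcal K\subseteq\{1,\dots,m\}}(c_{\mathcal K}\,w_{\bar{\mathcal K}})^{-s}\operatorname{Tr}(\rho^{S_{\mathcal K}B})^\alpha .$$

*Proof.* We induct on $m$, the case $m=1$ being Lemma III.2. Fix $U_1,\dots,U_{m-1}$, and let $\rho'$ be the operator that remains after the first $m-1$ senders have acted. Lemma III.2 with spectator $W_1\cdots W_{m-1}B$ gives

$$\mathbb E_{U_m}\operatorname{Tr}\sigma^\alpha\le c_m^{-s}\operatorname{Tr}(\rho')^\alpha+w_m^{-s}\operatorname{Tr}(\operatorname{Tr}_{S_m}\rho')^\alpha .$$

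Now average over the other unitaries. The induction hypothesis for $\rho$ with spectator $S_mB$ yields the terms with $m\in\mathcal K$. The hypothesis for $\operatorname{Tr}_{S_m}\rho$ with spectator $B$ yields those with $m\notin\mathcal K$. ∎

We can now prove Theorem II.1. Entropies in the next three steps refer to $\varphi$.

**Step 1: Compression.** Taking singletons in (1) shows that $Q_i\ge0$. We may also assume $Q_i\le H(A_i)$. Indeed, for $i\in\mathcal K$,

$$b_{\mathcal K}-b_{\mathcal K\setminus\{i\}}=\tfrac12I(A_i;A_{\mathcal K\setminus\{i\}}R)\le H(A_i),$$

so lowering a larger $Q_i$ to $H(A_i)$ preserves (1).

Fix $\delta>0$ and take

$$c_i=2^{\lfloor n(Q_i+\delta)\rfloor},\qquad w_i=2^{\lceil n(H(A_i)-Q_i)\rceil}.$$

Then $w_i/c_i\le4\cdot2^{n(H(A_i)-2Q_i-\delta)}$, so (1) gives

$$w_{\mathcal K}/c_{\mathcal K}\le4^m\,2^{n(H(A_{\mathcal K}|R)-\delta)}\qquad(\mathcal K\ne\emptyset).\tag{5}$$

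Also $c_iw_i\ge2^{n(H(A_i)+\delta)-1}$. There are therefore typical projectors $\Pi_i$ on $A_i^n$, of rank at most $c_iw_i$, with $\langle\psi|\Pi_i|\psi\rangle\to1$. Choose $V_i:A_i^n\to S_i$ with $V_i^\dagger V_i=\Pi_i$, and let $V=V_1\otimes\cdots\otimes V_m$. The projectors act on different systems, so the union bound gives $p:=\operatorname{Tr}V\psi V^\dagger\to1$.

Sender $i$ measures $\{\Pi_i,\mathbb 1-\Pi_i\}$. On the first outcome she applies $U_iV_i$ and sends $C_i$. On the second she sends a fixed state.

**Step 2: Decoupling.** We compare

$$\sigma=\operatorname{Tr}_C\,UV\psi V^\dagger U^\dagger\qquad\text{with}\qquad\tau=\frac{\mathbb 1^W}{w}\otimes\psi^{R^n}.$$

Let $q_{\mathcal K}=q(\varphi^{A_{\mathcal K}R}\,\|\,\mathbb 1\otimes\varphi^R)$, and note that $q_\emptyset=1$. By (3), we can fix $s$, independently of $n$, so small that

$$q_{\mathcal K}\le2^{s(\delta/2-H(A_{\mathcal K}|R))}\qquad\text{for all }\mathcal K.\tag{6}$$

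Put $\gamma=(\psi^{R^n})^{-s/(2\alpha)}$ and $\rho=\gamma V\psi V^\dagger\gamma$. Projecting a system before tracing it out can only decrease the remaining operator, so

$$\rho^{S_{\mathcal K}R^n}\le V_{\mathcal K}\,\gamma\,\psi^{A^n_{\mathcal K}R^n}\gamma\,V_{\mathcal K}^\dagger .$$

Since $V_{\mathcal K}$ is a contraction and the operator it conjugates is a tensor power, $\operatorname{Tr}(\rho^{S_{\mathcal K}R^n})^\alpha\le q_{\mathcal K}^n$.

The weight $\gamma$ acts only on $R^n$, so $\gamma\sigma\gamma=\operatorname{Tr}_CU\rho U^\dagger$. Corollary III.3, followed by (5) and (6), gives

$$\mathbb E\,q(\sigma\|\tau)=w^s\,\mathbb E\operatorname{Tr}(\gamma\sigma\gamma)^\alpha\le\sum_{\mathcal K}\Big(\frac{w_{\mathcal K}}{c_{\mathcal K}}\Big)^sq_{\mathcal K}^n\le1+8^m\,2^{-ns\delta/2}.$$

Fix unitaries $U_1,\dots,U_m$ for which $q(\sigma\|\tau)$ obeys this bound. Applying (4) to the state $\sigma/p$, we obtain

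$$F(\sigma,\tau)\ge p^{1+\alpha/s}\big(1+8^m\,2^{-ns\delta/2}\big)^{-1/s}\longrightarrow1 .$$

**Step 3: Decoding.** The vector $UV|\psi\rangle$ purifies $\sigma$, with purifying system $C$. The vector $|\psi\rangle^{\widehat A^nR^n}|\Phi\rangle^{WW'}$ purifies $\tau$, where $\Phi$ is a purification of $\mathbb 1^W/w$ with $d_{W'}\ge c$. By Uhlmann's theorem there is an isometry $J:C\to\widehat A^nW'$ such that

$$\big|(\langle\psi|\otimes\langle\Phi|)\,JUV|\psi\rangle\big|^2=F(\sigma,\tau).$$

Charlie applies $J$ and discards $W'$. The branch in which every sender obtains her first outcome contributes at least $F(\sigma,\tau)$ to the fidelity of the code, and the other branches contribute nonnegatively. The fidelity therefore tends to $1$, while $d_{C_i}\le2^{n(Q_i+\delta)}$. This proves Theorem II.1. ∎

## IV. Multiparty Information and Squashed Entanglement

For systems $X_k$ indexed by $k\in\mathcal K$, the conditional multiparty information is

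$$I_{\mathcal K}(X|E)=\sum_{k\in\mathcal K}H(X_k|E)-H(X_{\mathcal K}|E).$$

**Lemma IV.1 (Monotonicity).** *A channel applied to one of the systems $X_j$ cannot increase $I_{\mathcal K}(X|E)$.*

*Proof.* With $\mathcal L=\mathcal K\setminus\{j\}$, we have $I_{\mathcal K}(X|E)=I(X_j;X_{\mathcal L}|E)+I_{\mathcal L}(X|E)$. The first term is a conditional mutual information, which does not increase by strong subadditivity [22]. The second is unchanged. ∎

The multiparty squashed entanglement [4, 23], which extends the bipartite measure of [24], is

$$E_{\rm sq}(A_{\mathcal K})=\tfrac12\inf I_{\mathcal K}(A|E),$$

where the infimum runs over all extensions of $\varphi^{A_{\mathcal K}}$ to $A_{\mathcal K}E$. We define $E^R_{\rm sq}(A_{\mathcal K})$ by the same formula, allowing only the extensions obtained from $\varphi^{A_{\mathcal K}R}$ by a channel $R\to E$.

Both quantities vanish on singletons. Every extension of a state arises from a channel on its purifying system, so they also agree when $\mathcal K$ contains all the senders. For other sets the purifying system is $A_{\bar{\mathcal K}}R$, and the distinction matters.

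**Example:** Let $m\ge3$, let $R$ be trivial, and let

$$|\varphi\rangle=\big(|0\cdots0\rangle+|1\cdots1\rangle\big)/\sqrt2 .$$

Charlie can prepare $\psi$ himself, so $\vec Q=0$ is achievable with fidelity one. For $\mathcal K=\{1,2\}$ we have $b_{\mathcal K}=\frac12(1+1+0-1)=\frac12$. The state $\varphi^{A_1A_2}$ is an equal mixture of $|00\rangle$ and $|11\rangle$, and an extension recording the common bit shows that $E_{\rm sq}(A_{\mathcal K})=0$. The outer bound as stated in [4] would thus require $Q_1+Q_2\ge\frac12$, which is false.

The gap is in Step 3 of the proof of that bound. An estimate derived for channels acting on $R$ is there minimized over all extensions.

## V. Proof of the Outer Bound

We keep the three-step plan of [4]. The version below needs no bound on the size of the encoders' environments and no subadditivity of squashed entanglement.

Take a code with rates $\vec Q$ and fidelity at least $1-\epsilon$. Dilate each encoder to an isometry $A_i^n\to C_iW_i$, and fix $\mathcal K$.

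**Step 1: Decoupling.** The output on $\widehat A^nR^n$ has an eigenvalue of at least $1-\epsilon$, so its entropy is at most $1+\epsilon n\log(d_Ad_R)$. The decoder does not act on $W_{\mathcal K}R^n$. Hence

$$I(W_{\mathcal K};R^n)\le I(W_{\mathcal K};\widehat A^nR^n)\le2H(\widehat A^nR^n)\le2+2\epsilon n\log(d_Ad_R)=:\eta .$$

**Step 2: Counting qubits.** Isometries preserve entropy, and discarding $C_k$ changes an entropy by at most $nQ_k$. Therefore

$$2nb_{\mathcal K}=\sum_{k\in\mathcal K}H(C_kW_k)-H(C_{\mathcal K}W_{\mathcal K}|R^n)\le2n\sum_{k\in\mathcal K}Q_k+\sum_{k\in\mathcal K}H(W_k)-H(W_{\mathcal K}|R^n).$$

**Step 3: Squashing.** Apply any fixed channel $R\to E$ to each copy of the reference. Step 1 and data processing give

$$H(W_k)\le H(W_k|E^n)+\eta,\qquad H(W_{\mathcal K}|R^n)\ge H(W_{\mathcal K})-\eta\ge H(W_{\mathcal K}|E^n)-\eta .$$

By Lemma IV.1, $I_{\mathcal K}(W|E^n)\le I_{\mathcal K}(A^n|E^n)=nI_{\mathcal K}(A|E)$. Substituting in Step 2, we find

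$$b_{\mathcal K}\le\sum_{k\in\mathcal K}Q_k+\frac12I_{\mathcal K}(A|E)+\frac{(m+1)\eta}{2n}.$$

For achievable $\vec Q$, the last term vanishes as $n\to\infty$ and $\epsilon\to0$. Taking the infimum over channels $R\to E$ gives (2), and the inequality passes to the closure. ∎

## VI. Discussion

The inner bound has been reduced to Lemma III.2, and two features of that lemma make the reduction work. First, it holds for every positive operator and every spectator, so it tolerates both the weight on the reference and the actions of the other senders. Second, the coefficient $w^{-s}$ carries no extra constant, so the leading term is still at most $1$ after $m$ applications.

It is important to finish the estimate for one sender before averaging over the next. Averaging over all the unitaries at once would leave the $s$-th power of a sum of $2^m$ noncommuting operators. With a single sender there are only two summands, and one is proportional to $\rho$ itself. This is exactly the case covered by Lemma III.1.

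The optimality result of [4] survives the correction to the outer bound. Discarding the senders outside $\mathcal K$ and using Lemma IV.1 gives

$$E^R_{\rm sq}(A_{\mathcal K})\le E^R_{\rm sq}(A_{\{1,\dots,m\}})=E_{\rm sq}(A_{\{1,\dots,m\}}).$$

If the source has zero multiparty squashed entanglement, and in particular if it is fully separable, the inequalities (1) therefore describe the rate region exactly. For general sources, our arguments do not close the gap between the two bounds.
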